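# Penalization and Baire category determine individual rates of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the risk of estimators at a fixed distribution as the sample size grows. For classification, and for prediction with any bounded convex loss, we prove a dichotomy that holds for every Borel model of densities, every subexponential rate and every constant. Either the model is a countable union of submodels whose asymptotic minimax risk is below that constant times the rate, and then a penalized estimator stays below it at every distribution. Or the model contains a compact set, carrying a prior, on which every estimator fails to do so, both generically and almost surely. This gives a minimax theorem for individual rates with exact constants. We also characterize the individual rates of arbitrary functionals with values in a bounded separable metric space. As an example, we obtain the optimal rate in threshold estimation with an unknown number of thresholds, without a logarithmic factor and without a global margin condition.

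2020 Mathematics Subject Classification: Primary 62G20, secondary 62C20, 62H30, 54E52.

Key words: Individual rates, universal learning, classification, penalization, Baire category, least favourable priors, threshold-based classifiers.

## 1 Introduction

A rate of convergence is called individual (or pointwise, or universal) if it is attained at every fixed distribution of a model, with no uniformity over the model. Such rates can be much faster than minimax rates. They have mostly been determined one problem at a time, see for example [Bir86], [BLZ97], [AL98] and [AGK00].

Mohammadi [Moh06] considers classification on the line with an unknown number of thresholds. Her upper bound comes from penalization over a countable union of models. Her lower bound uses a category argument developed with Merkl [MM07]: if every open part of a Baire model is hard in the minimax sense, then every estimator is slow at some fixed distribution. Both methods give only sufficient conditions, and in [Moh06] they leave a gap of $\log n$. In [MM07] the category argument stops working at the critical scale, and a special construction shows that the lower bound is false there.

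Our main result is that, in their general form, the two methods leave no gap. Fix a rate $r_n=e^{-o(n)}$. Let $R(T,P)$ be the upper limit of the expected excess risk of an estimator $T$ at $P$, divided by $r_n$. Let $M(F)$ be the upper limit of the minimax excess risk over a submodel $F$, divided by $r_n$. We prove that for every Borel model $\mathcal P$ of densities

$$
\inf_T\sup_{P\in\mathcal P}R(T,P)
=\inf_{\mathcal P=\bigcup_kF_k}\ \sup_kM(F_k)
=\sup_{\mathcal K}\ \inf_{V}M(V)
=\sup_\Pi\ \inf_T\int R(T,P)\,\Pi(dP). \tag{1.1}
$$

Here the unions are countable, $\mathcal K$ ranges over the non-empty subsets of $\mathcal P$ that are compact in total variation, $V$ over the non-empty open subsets of $\mathcal K$, and $\Pi$ over the priors on $\mathcal P$. So every individual upper bound can be obtained by penalized selection among minimax estimators. Every individual lower bound can be proved by Baire's theorem, and also by drawing the distribution at random. In particular, a rate that is attainable almost everywhere under each prior is attainable everywhere.

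The most general earlier results are those of Bousquet et al. [BHM+21] and Hanneke and Moran [HM26]. They classify the individual rates of concept classes, up to constants, in the noiseless and the agnostic case. Only three or four rates occur there. Our theorem allows any Borel assumption on the noise, the smoothness and the design, any subexponential rate, and gives exact constants. Its lower bound half needs a dominating measure, which their results do not.

Several of our tools have predecessors. Countable decompositions characterize nonuniform learnability [BI94] and the existence of consistent tests [DP94], [Erm17]; see also [LS60] on consistent estimators. Choosing the first closed hypothesis that the data do not reject goes back at least to [Cov73] and [DP94]. Lemma 5.3 is the standard derivative argument for analytic sets, as in [Sol94], and our compact set is an analogue of the subsets of positive packing measure in [JP95]. The use of von Neumann's theorem in Lemma 5.2 follows the idea of boosting [FS96].

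In Section 2 we construct the penalized estimator. We apply it to thresholds in Section 3 and to general functionals in Section 4. Subsection 5.1 contains the converse and the main result, Theorem 5.5. Subsection 5.2 gives explicit consequences in classification, and Subsection 5.3 shows that the hypotheses cannot be dropped.

Observations are i.i.d., and limits are taken as $n\to\infty$. We write $\|P-Q\|$ for the total variation distance, and all topological terms for models refer to it. The relative entropy is denoted by $H(P,Q)$.

## 2 A general penalized selection rule

Let $\mathcal P$ be any set of probability measures on a space $(\Omega,\mathcal A)$. At sample size $n$, an action $t$ has normalized loss $\ell_n(P,t)\in[0,b_n]$, where

$$
b_n\ge1,\qquad \log b_n=o(n). \tag{2.1}
$$

An estimator is a sequence $T=(T_n)$, possibly randomized. Set

$$
R_n(T,P):=E_{P^n}\ell_n(P,T_n),\qquad R(T,P):=\limsup_nR_n(T,P),
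$$

$$
M_n(F):=\inf_T\sup_{P\in F}R_n(T,P),\qquad M(F):=\limsup_nM_n(F),
$$

and, for $q\ge0$ and $N\in\mathbb N$,

$$
F(T,q,N):=\{P\in\mathcal P:R_n(T,P)\le q\text{ for all }n\ge N\}.
$$

Our main example is a *prediction problem*. Here $\Omega=\mathcal X\times\mathcal Y$ is a product of Polish spaces, and the actions are the measurable functions $h:\mathcal X\to[-1,1]$. A measurable function $\lambda:\mathcal Y\times[-1,1]\to[0,1]$ is given, convex and continuous in its second argument. We put

$$
L_P(h):=E_P\lambda(Y,h(X)),\quad \Delta_P(h):=L_P(h)-\inf_gL_P(g),\quad \ell_n(P,h):=\Delta_P(h)/r_n,
$$

where $0<r_n\le1$ and $\log(1/r_n)=o(n)$. Estimators are jointly measurable functions of the sample and $x$. By convexity, randomization does not help.

Classification is the case $\mathcal Y=\{-1,1\}$, $\lambda(y,t)=(1-yt)/2$. Then $L_P(h)$ is the error of the rule that predicts $1$ with probability $(1+h(x))/2$. Least squares and quantile regression with a bounded response are other cases.

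**Definition** A set $F\subset\mathcal P$ is *refutable* if there are countably many bounded measurable functions $f_i:\Omega^{m_i}\to\mathbb R$ such that

$$
F=\{P\in\mathcal P:E_{P^{m_i}}f_i\le0\text{ for all }i\}.
$$

Refutable sets are closed in $\mathcal P$, and countable intersections of refutable sets are refutable.

Suppose that refutable sets $F_1,F_2,\dots$ are given, defined by functions $f_{ki}$ of $m_{ki}$ arguments and scaled so that $|f_{ki}|\le1$. Let $T^1,T^2,\dots$ be estimators. Put

$$
\epsilon_n:=\big(\log(2nb_n)/n\big)^{1/4},
$$

which tends to $0$. Call $(k,i)$ active if $k,i\le n$ and $m_{ki}\le1/\epsilon_n$. For an active pair, let $\bar f_{ki}$ be the average of $f_{ki}$ over $\lfloor n/m_{ki}\rfloor$ disjoint blocks of the sample. Let $D_n(k)$ be the maximum of $0$ and the active $\bar f_{ki}$. The penalized estimator is

$$
\hat k_n:=\arg\min_{k\le n}\big(D_n(k)+2\epsilon_nk\big),\qquad \hat T_n:=T_n^{\hat k_n}, \tag{2.2}
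$$

with ties resolved by the smallest index.

**Theorem 2.1** *Let $P\in\bigcup_kF_k$, and let $k^*$ be the first index with $P\in F_{k^*}$. Then $R_n(\hat T,P)-R_n(T^{k^*},P)\to0$.*

**Proof** Let $A_n$ be the event that every active $\bar f_{ki}$ is within $\epsilon_n$ of its mean. Each average has at least $n\epsilon_n/2$ terms. By Hoeffding's inequality,

$$
P^n(A_n^c)\le2n^2\exp(-n\epsilon_n^3/4)=2n^2(2nb_n)^{-1/(4\epsilon_n)}=o(1/b_n).
$$

On $A_n$, the criterion in (2.2) is at most $(2k^*+1)\epsilon_n$ at $k^*$. This is less than the penalty of any $k>k^*$.

For each $k<k^*$, some $f_{ki}$ has a mean $\gamma_k>0$, and this pair is eventually active. Hence on $A_n$, for large $n$, we have $D_n(k)\ge\gamma_k-\epsilon_n>(2k^*+1)\epsilon_n$.

Thus $\hat k_n=k^*$ on $A_n$ for large $n$, and the two risks differ by at most $b_nP^n(A_n^c)$. □

**Assumption (A)** All the sets $F(T,q,N)$ are refutable.

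**Lemma 2.2** *Every prediction problem satisfies Assumption (A), whatever the model.*

**Proof** Let $g_1,g_2,\dots$ be the simple functions with rational values in $[-1,1]$ over a countable algebra that generates the Borel sets of $\mathcal X$. They are dense in probability under every marginal distribution. So $\inf_gL_P(g)=\inf_jL_P(g_j)$ for all $P$. Therefore $R_n(T,P)\le q$ if and only if

$$
E_{P^{n+1}}\big[\lambda(Y_{n+1},T_n(X_{n+1}))-\lambda(Y_{n+1},g_j(X_{n+1}))-qr_n\big]\le0\quad\text{for all }j.
$$

Now intersect over $n\ge N$. □

**Corollary 2.3** *Suppose Assumption (A), and let $c\in(0,\infty]$. There is an estimator with $R(T,P)<c$ for all $P\in\mathcal P$ if and only if $\mathcal P$ is a countable union of sets $F_k$ with $M(F_k)<c$. In that case the estimator can be taken of the form (2.2).*

**Proof** Given $T$, use the sets $F(T,q,N)$ with rational $q<c$. Conversely, if $M(F_k)<c$, then $F_k\subset F(T^k,q_k,N_k)$ for some $T^k$, $q_k<c$ and $N_k$. Apply Theorem 2.1 to these larger sets. □

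No margin condition is involved. Without one, comparing two classifiers on a hold-out sample has an error of order $n^{-1/2}$. The rule (2.2) avoids this comparison. It tests whether each candidate keeps its promised risk at sample sizes much smaller than $n$.

## 3 An application: threshold estimation

Consider classification on $\mathcal X=[0,1]$. Write $f^\pm$ for the Lebesgue densities of $P(X\in\cdot\,,Y=\pm1)$. Let $h_a$ be a $\pm1$-valued classifier that changes sign exactly at $0<a_1<\dots<a_K<1$.

Fix $\theta\ge0$. Let $\mathcal T_\theta$ be the set of all $P$ with such densities for which some $h_a$ is a Bayes rule and, in a neighbourhood of each $a_k$,

$$
f^++f^-\le D,\qquad |f^+(x)-f^-(x)|\ge|x-a_k|^\theta/D. \tag{3.1}
$$

The number $K$, the neighbourhoods and the constant $D$ are unknown. Away from the thresholds, $f^+-f^-$ may be arbitrarily small or vanish.

**Theorem 3.1** *Let $r_n=n^{-(1+\theta)/(1+2\theta)}$. There is an estimator with $E\Delta_P(T_n)=O(r_n)$ for every $P\in\mathcal T_\theta$.*

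For $\theta=0$, [Moh06] obtains $(\log n)/n$ under a global margin condition. For known $K$, the rate $r_n$ is in [MvdG05].

**Proof** Fix $K$, the first sign of $h_a$, an integer $D$, and disjoint closed intervals $I_1,\dots,I_K$ with rational endpoints. Let $F$ consist of the corresponding $P$ with $a_k\in I_k$ and (3.1) valid on $I_k$. Countably many such sets cover $\mathcal T_\theta$. By Corollary 2.3, it suffices to show $M(F)<\infty$.

Minimize the empirical error with the $k$th threshold restricted to $I_k$. The excess risk is a sum over $k$, so we consider one term. Let $e(t)$ be the integral of $|f^+-f^-|$ between $a_k$ and $t$. Let $e_n(t)$ be the change in empirical error when $a_k$ is moved to $t$. Then $Ee_n(t)=e(t)$, and the minimizer $\hat t$ satisfies $e_n(\hat t)\le0$. Below, $C$ depends only on $D$ and $\theta$.

Let $x\ge r_n$. By (3.1), the interval $J=\{t\in I_k:e(t)\le2x\}$ has probability at most $Cx^{1/(1+\theta)}$. Also $nx^{1/(1+\theta)}\ge1$. Let $N_J$ be the number of features in $J$. Given the data, the symmetrized version of $ne_n$ is a simple random walk on each side of $a_k$. Symmetrization and Doob's inequality give

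$$
E\sup_J|e_n-e|^4\le Cn^{-4}EN_J^2\le Cn^{-2}x^{2/(1+\theta)}.
$$

Hence

$$
P^n\big(x<e(\hat t)\le2x\big)\le Cn^{-2}x^{2/(1+\theta)-4}=C(r_n/x)^{(2+4\theta)/(1+\theta)}\le C(r_n/x)^2.
$$

Summing over $x=2^jr_n$, $j\ge0$, gives $Ee(\hat t)\le Cr_n$. □

## 4 Estimation of a functional

Let $\mathcal P$ again be arbitrary. Let $\psi$ be any map from $\mathcal P$ into a bounded separable metric space with metric $d$. Fix $p\ge1$ and a sequence $r_n\to0$ with $\log(1/r_n)=o(n)$. Take

$$
\ell_n(P,t):=\big(d(t,\psi(P))/r_n\big)^p. \tag{4.1}
$$

Assumption (A) may now fail, but the following lemma replaces it.

**Lemma 4.1** *If $T$ is consistent at every $P\in\mathcal P$, then all the sets $F(T,q,N)$ are refutable.*

**Proof** Let $T'_m$ be computed from an independent sample. We claim that $P\in F(T,q,N)$ if and only if

$$
E\,d(T_n,T'_m)^p\le q(r_n+r_m)^p\quad\text{for all }n,m\ge N.
$$

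Necessity is Minkowski's inequality. For sufficiency, let $m\to\infty$ and use consistency. □

**Theorem 4.2** *Let $c\in(0,\infty]$. There is an estimator with $R(T,P)<c$ for all $P\in\mathcal P$ if and only if $\mathcal P$ is a countable union of refutable sets $F_k$ with $M(F_k)<c$.*

**Proof** Such an estimator is consistent, so Lemma 4.1 provides the sets. The converse follows from Theorem 2.1. □

The argument of Banach and Steinhaus now gives individual lower bounds of the type in [Bir86] and [AGK00] for all closed convex models.

**Corollary 4.3** *Let $\mathcal P$ be convex and complete, and let $\psi$ be affine with values in a bounded subset of a separable normed space. If the rate $r_n$ is attained at every $P\in\mathcal P$, then some estimator with values in that normed space attains it uniformly on $\mathcal P$.*

**Proof** By Baire's theorem, one of the closed sets $F_k$ contains a ball of $\mathcal P$, say around $P_0$. So for some $\delta>0$ it contains $(1-\delta)P_0+\delta P$ for all $P\in\mathcal P$. Keep each observation with probability $\delta$, and otherwise replace it by a draw from $P_0$. Apply to this sample an estimator $T$ with uniform rate $r_n$ on $F_k$, and output $(T_n-(1-\delta)\psi(P_0))/\delta$. □

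## 5 Optimal lower bounds

So far we have shown that a countable decomposition yields an estimator. We now show that, when there is no decomposition, one compact set and one prior defeat all estimators.

### 5.1 General theory

**Assumption (B)** For every $n$:

(a) $\sup_t|\ell_n(Q,t)-\ell_n(P,t)|\to0$ as $Q\to P$ in $\mathcal P$;

(b) $M_n(F)=\sup\{M_n(E):E\subset F\text{ finite}\}$ for all $F\subset\mathcal P$.

Since $\|P^n-Q^n\|\le n\|P-Q\|$, part (a) implies

$$
\sup_T|R_n(T,Q)-R_n(T,P)|\to0\quad\text{as }Q\to P. \tag{5.1}
$$

The next lemma is the category argument of [Moh06] and [MM07], with the minimax risk in place of their two-point condition.

**Lemma 5.1** *Suppose (5.1). Let $\mathcal K\subset\mathcal P$ be complete, with $M(V)\ge c$ for every non-empty open subset $V$ of $\mathcal K$. Then for every $T$, the set $\{P\in\mathcal K:R(T,P)\ge c\}$ is a dense $G_\delta$ in $\mathcal K$.*

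**Proof** Its complement is the union of the sets $\mathcal K\cap F(T,q,N)$ with rational $q<c$. Each is closed and has $M\le q$, so it has empty interior. □

A prior that is least favourable in the usual sense is not enough for an almost sure bound. The normalized risks are unbounded in $n$, so an estimator could place most of its Bayes risk on a set of tiny prior probability. We need a stronger property.

**Assumption (C)** If $E$ is finite, $M_n(E)>q\ge0$ and $0<\delta<1/2$, then there is a probability $\pi$ on $E$ with

$$
\pi\{P:R_n(T,P)>(1-2\delta)q\}\ge\delta\quad\text{for all }T.
$$

**Lemma 5.2** *Let $\mathcal P$ be separable. Then Assumptions (B) and (C) hold for every prediction problem. They also hold for the loss (4.1) if $\psi:\mathcal P\to[0,1]$ is continuous.*

**Proof** Consider prediction. Part (a) of (B) follows from $|\Delta_P(h)-\Delta_Q(h)|\le2\|P-Q\|$.

A separable model is dominated by a probability $\nu$. Let $\mu$ be the marginal of $\nu$ on $\mathcal X$. The estimators at size $n$ form the weakly compact convex set $\{T_n\in L_2(\nu^n\otimes\mu):|T_n|\le1\}$. On this set $R_n(\cdot,P)$ is convex and norm continuous, so its sublevel sets are weakly closed. Part (b) follows from the finite intersection property.

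For (C) we use trimmed means. Let $t_1,\dots,t_J\in[-1,1]$ have probability weights $\alpha_j$ and quantile function $\xi$. Put

$$
\bar t:=\frac1{1-2\delta}\int_\delta^{1-\delta}\xi(u)\,du.
$$

We claim that for every convex $w\ge0$ and every set $B$ of indices of weight at most $\delta$,

$$
(1-2\delta)\,w(\bar t)\le\int_\delta^{1-\delta}w(\xi(u))\,du\le\sum_{j\notin B}\alpha_jw(t_j). \tag{5.2}
$$

The first inequality is Jensen's. For the second, note that $\{w>s\}$ is the disjoint union of an initial and a final segment of $[-1,1]$, possibly empty. If such a segment has weight $\beta$, then the $u\in(\delta,1-\delta)$ with $\xi(u)$ in it have measure at most $(\beta-\delta)_+$. The indices outside $B$ give it at least this weight. Adding the two segments and integrating over $s>0$ proves (5.2).

Now suppose that no $\pi$ as in (C) exists. Only finitely many sets of the form $\{P\in E:R_n(T,P)>(1-2\delta)q\}$ occur. Call them $E_1,\dots,E_J$, and let them come from estimators $T^1,\dots,T^J$. Every $\pi$ gives mass less than $\delta$ to some $E_j$. By von Neumann's minimax theorem, there are probability weights $\alpha_j$ such that $B_P:=\{j:P\in E_j\}$ has weight at most $\delta$ for each $P\in E$.

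Let $\bar T_n(x)$ be the trimmed mean of the values $T_n^j(x)$. We have $\Delta_P(h)=E_Pw_X(h(X))$, where

$$
w_x(t):=E_P(\lambda(Y,t)\mid X=x)-\min_sE_P(\lambda(Y,s)\mid X=x)
$$

is convex and non-negative. Apply (5.2) with $B=B_P$ and integrate. This gives $R_n(\bar T,P)\le q$ for all $P\in E$, contradicting $M_n(E)>q$.

For a continuous real $\psi$, part (a) is clear. The other arguments apply with $\mathcal X$ a single point and $w(t)=|t-\psi(P)|^p$. □

We call $\mathcal P$ *analytic* if $\mathcal P=\varphi(S)$ for a non-empty complete separable metric space $S$ and a continuous map $\varphi$. Analytic models are separable. Every non-empty Borel set of probability densities in $L_1(\nu)$, with $\nu$ a $\sigma$-finite measure on a Polish space, is analytic [Kec95, Theorem 13.7].

**Lemma 5.3** *Let $\mathcal P=\varphi(S)$ be analytic, and let $\mathcal I$ be a family of sets with no countable subfamily covering $\mathcal P$. Then there is a non-empty closed $S_0\subset S$ such that, for every non-empty open subset $U$ of $S_0$, no member of $\mathcal I$ contains $\varphi(U)$.*

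**Proof** Call a subset of $S$ small if its image is covered by countably many members of $\mathcal I$. The union $W$ of all small open sets is small, because $S$ has a countable base. So $S_0:=S\setminus W$ is non-empty. If $O$ is open and $O\cap S_0$ is small, then $O$ is small, and hence $O\cap S_0=\emptyset$. □

**Theorem 5.4** *Let $\mathcal P$ be analytic, suppose Assumption (B), and let $c\in(0,\infty]$. Assume that $\mathcal P$ is not a countable union of sets with $M<c$. Then there is a non-empty compact $\mathcal K\subset\mathcal P$ with $M(V)\ge c$ for every non-empty open subset $V$ of $\mathcal K$. If Assumption (C) also holds, then $\mathcal K$ carries a probability $\Pi$ such that*

$$
\Pi\{P:R(T,P)\ge c\}=1\quad\text{for every estimator }T.
$$

**Proof** Take $S_0$ from Lemma 5.3 with $\mathcal I=\{F:M(F)<c\}$. Then $M(\varphi(U))\ge c$ for all non-empty open $U\subset S_0$. Choose $c_j\in(0,c)$ with $c_j\uparrow c$.

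*The tree.* We construct a finitely branching tree of non-empty open subsets of $S_0$, with root $S_0$ at level $0$. Let $U$ be a node at level $j-1$. By part (b) of (B), there are $n(U)\ge j$ and a non-empty finite set $E(U)\subset\varphi(U)$ with

$$
M_{n(U)}(E(U))>c_j. \tag{5.3}
$$

For each $P\in E(U)$, choose a preimage of $P$ in $U$ and an open ball $U_P$ of $S_0$ around it. By (5.1), we can take these balls so small that they have diameter at most $1/j$, their closures are disjoint and contained in $U$, and

$$
|R_{n(U)}(T,\varphi(s))-R_{n(U)}(T,P)|\le1/j\quad\text{for all }s\in U_P\text{ and all }T. \tag{5.4}
$$

The balls $U_P$ are the children of $U$.

*The compact set.* By completeness, each infinite branch shrinks to one point, which lies in all its nodes. The set $\Gamma$ of these points is a continuous image of the space of branches, so it is compact. It meets every node. Put $\mathcal K:=\varphi(\Gamma)$.

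Let $V$ be open in $\mathcal K$, and let $\varphi(s)\in V$ with $s\in\Gamma$. For all large $j$, the node $U$ at level $j-1$ that contains $s$ satisfies $\varphi(\Gamma\cap U)\subset V$. Since $\Gamma$ meets all children of $U$, (5.3) and (5.4) give $M_{n(U)}(V)\ge c_j-1/j$. As $n(U)\ge j$, we obtain $M(V)\ge c$.

*The prior.* Put $\delta_j:=1/(j+2)$. For a node $U$ at level $j-1$, let $\pi_U$ be given by Assumption (C) for $E(U)$, $n(U)$, $q=c_j$ and $\delta=\delta_j$. Draw a random branch $U_0,U_1,\dots$ as follows. Given the past, choose $P_j$ from $\pi_{U_{j-1}}$, and let $U_j$ be the corresponding child. Let $s$ be the limit point, and let $\Pi$ be the law of $\varphi(s)$.

Fix $T$, and write $n_j=n(U_{j-1})$. Given the past, the event

$$
R_{n_j}(T,P_j)>(1-2\delta_j)c_j
$$

has probability at least $\delta_j$. The probability that none of these events occurs from step $J$ on is therefore at most $\prod_{j\ge J}(1-\delta_j)=0$. So almost surely infinitely many of them occur. For each such $j$, (5.4) gives

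$$
R_{n_j}(T,\varphi(s))\ge(1-2\delta_j)c_j-1/j.
$$

The right side tends to $c$, and $n_j\ge j$. □

We can now state the main result.

**Theorem 5.5** *Consider a prediction problem with an analytic model $\mathcal P$ and a rate with $\log(1/r_n)=o(n)$. For every $c\in(0,\infty]$, exactly one of the following holds.*

*(I) $\mathcal P$ is a countable union of sets with $M<c$, and a penalized estimator (2.2) has $R(\hat T,P)<c$ at every $P\in\mathcal P$.*

*(II) There are a non-empty compact $\mathcal K\subset\mathcal P$ and a probability $\Pi$ on $\mathcal K$ with the following properties. Every non-empty open subset of $\mathcal K$ has $M\ge c$. For every estimator $T$, the set $\{P\in\mathcal K:R(T,P)\ge c\}$ is a dense $G_\delta$ of $\Pi$-measure one.*

**Proof** If a countable cover with $M<c$ exists, Lemma 2.2 and Corollary 2.3 give (I). Otherwise Lemma 5.2, Theorem 5.4 and Lemma 5.1 give (II). The estimator in (I) rules out (II). □

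The case $c=\infty$ decides whether $r_n$ is an individual rate with a constant depending on $P$. Finite values of $c$ determine the best constant.

**Corollary 5.6** *Under the conditions of Theorem 5.5, the identity (1.1) holds.*

**Proof** Let $v$ be the first quantity in (1.1). It equals the second by Corollary 2.3. The third is at most $v$ by Lemma 5.1, and the fourth is clearly at most $v$. For $0<c<v$, alternative (I) fails. So (II) shows that the third and fourth quantities are at least $c$. □

The category method is also sharp for functionals. Part (i) below needs no regularity of $\psi$.

**Theorem 5.7** *Consider the setting of Section 4 with an analytic model, and let $c\in(0,\infty]$.*

*(i) Suppose that no estimator has $R(T,P)<c$ for all $P$. Then there are a non-empty complete separable metric space $S_0$ and a continuous $\varphi:S_0\to\mathcal P$ such that $M(F)\ge c$ for every refutable $F$ containing the image of a non-empty open set. Every estimator that is consistent on $\mathcal P$ has $R(T,\varphi(s))\ge c$ for all $s$ in a dense $G_\delta$.*

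*(ii) Suppose that $\psi$ takes values in $[0,1]$ and has some individual rate tending to $0$, however slowly. Then exactly one of (I) and (II) holds.*

**Proof** (i) By Theorem 4.2, Lemma 5.3 applies to the family of refutable sets with $M<c$. If $T$ is consistent and $q<c$, then $F(T,q,N)$ belongs to this family by Lemma 4.1. Its preimage in $S_0$ is therefore closed with empty interior.

(ii) We may take the slow rate to be at least $1/n$. By Theorem 4.2, $\mathcal P$ is a countable union of refutable sets $F_k$ on which $\psi$ can be estimated uniformly consistently. Each $F_k$ is closed in $\mathcal P$, hence analytic or empty. Fix $k$, and let $S_m$ be uniformly consistent on $F_k$.

On $F_k$, the function $\psi$ is the uniform limit of $E_{P^m}S_m$, so it is continuous. By Lemma 5.2, Assumptions (B) and (C) hold on $F_k$.

Next fix $T$ and $n$, and compute $S_m$ from an independent sample. Then $r_n^{-p}E|T_n-S_m|^p$ approximates $R_n(T,P)$ on $F_k$ with a uniform error $\gamma_m\to0$. So $R_n(T,P)\le q$ if and only if $r_n^{-p}E|T_n-S_m|^p\le q+\gamma_m$ for all $m$. This proves Assumption (A) on $F_k$.

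If some $F_k$ is not a countable union of sets with $M<c$, then Theorem 5.4 and Lemma 5.1 give (II). Otherwise, enlarge these sets to refutable subsets of $F_k$, as in Corollary 2.3. The enlarged sets are refutable in $\mathcal P$, and Theorem 2.1 gives (I). □

### 5.2 Optimality in classification

In classification, alternative (II) can be checked without reference to estimators. By part (b) of (B) and the minimax theorem for a finite parameter set, $r_nM_n(V)$ is the supremum of the Bayes risks

$$
\iint\min\Big\{\sum_i\pi_i\,(f_i^+-f_i^-)_+(x)\,p_i(z),\ \sum_i\pi_i\,(f_i^--f_i^+)_+(x)\,p_i(z)\Big\}\,\mu(dx)\,\nu^n(dz).
$$

The supremum is over the finitely supported priors $\sum_i\pi_i\delta_{P_i}$ on $V$. Here $p_i$ is the $\nu^n$-density of $P_i^n$, and $f_i^\pm$ is the $\mu$-density of $P_i(X\in\cdot\,,Y=\pm1)$. For thresholds, two points suffice, as in [Moh06].

**Theorem 5.8** *Let $r_n$ be as in Theorem 3.1. Then $\mathcal T_\theta$ satisfies (II) with $c=c_\theta:=\exp(-4^\theta)/8$. In particular, the rate in Theorem 3.1 is optimal.*

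**Proof** Let $\mathcal F\subset\mathcal T_\theta$ consist of the $P$ with uniform marginal whose regression function $u(x)=E(Y\mid X=x)$ satisfies

$$
u(x)\,\mathrm{sign}(x-a)\ge|x-a|^\theta/2\quad\text{a.e., for some }a\in[1/4,3/4].
$$

This set is complete and separable.

Fix $P\in\mathcal F$. For large $n$, put $t=n^{-1/(1+2\theta)}\le1/4$, and take $a'\in[1/4,3/4]$ with $|a'-a|=t$. Let $m(x)=(|x-a|+t)^\theta/2$ for $|x-a|\le t$. Elsewhere let $m(x)$ be the maximum of this expression and $|u(x)|$. The regression functions $m(x)\,\mathrm{sign}(x-a)$ and $m(x)\,\mathrm{sign}(x-a')$ define $Q_n,Q_n'\in\mathcal F$, and both converge to $P$.

They differ only between $a$ and $a'$, where $t^\theta/2\le m\le(2t)^\theta/2\le1/2$. There $m\log\frac{1+m}{1-m}\le3m^2$. Hence

$$
nH(Q_n,Q_n')\le4^\theta,\qquad \Delta_{Q_n}(h)+\Delta_{Q_n'}(h)\ge t^{1+\theta}/2=r_n/2\quad\text{for all }h.
$$

The inequality $\int\min(dQ,dQ')\ge e^{-H(Q,Q')}/2$ [Tsy09, Lemma 2.6], applied to the product measures, gives $M_n(\{Q_n,Q_n'\})\ge c_\theta$. So every non-empty open subset of $\mathcal F$ has $M\ge c_\theta$. By Lemma 5.1, (I) fails for $\mathcal F$, and Theorem 5.5 gives (II). □

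We next show that, under bounded noise, entropy conditions like those used for penalized estimators in [Moh06] are also necessary. Fix a marginal distribution $G$, a number $\eta\in(0,1)$ and any class $\mathcal H$ of $\pm1$-valued classifiers. Let $\mathcal P(\mathcal H)$ consist of all $P$ with marginal $G$ such that $h(X)E(Y\mid X)\ge\eta$ a.s. for some $h\in\mathcal H$. With $d(g,h):=\frac12\int|g-h|\,dG$, such a $P$ satisfies $\eta\, d(g,h)\le\Delta_P(g)\le d(g,h)$.

Let $\rho\ge0$. Call a class *$\rho$-small* if there is a $C$ with the following property for all $\epsilon\in(0,1]$: every subset of diameter at most $4\epsilon$, with mutual distances greater than $\epsilon$, has at most $\exp(C\epsilon^{-\rho})$ elements. For $\rho>0$ this means that the $\epsilon$-entropy is $O(\epsilon^{-\rho})$. For $\rho=0$ it means finite doubling dimension.

**Corollary 5.9** *The rate $r_n=n^{-1/(1+\rho)}$ is attainable at every $P\in\mathcal P(\mathcal H)$ if and only if $\mathcal H$ is a countable union of $\rho$-small classes.*

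**Proof** We combine Corollary 2.3 with the classical local entropy arguments, see [Bir83].

Let a class be $\rho$-small, and put $\epsilon=r_n$. Minimize the empirical error over a maximal $\epsilon$-separated subset. Let $h$ be the Bayes rule, and let $g_0$ be a point of this net within $\epsilon$ of $h$. Iterating the definition shows that at most $\exp(C(j+1)\epsilon^{-\rho})$ net points lie within $2^{j+1}\epsilon$ of $h$.

If $d(g,h)=t\ge2\epsilon/\eta$, then the loss difference between $g$ and $g_0$ has mean at least $\eta t/2$ and second moment at most $2t$. By Bernstein's inequality, $g$ is chosen with probability at most $e^{-\gamma nt}$, where $\gamma=\gamma(\eta)>0$. Since $n\epsilon=\epsilon^{-\rho}\ge1$, summing over the shells $2^j\epsilon<t\le2^{j+1}\epsilon$ gives a uniform risk $O(\epsilon)$. Corollary 2.3 now proves sufficiency.

Conversely, let $T$ attain the rate, and let $P_h$ have regression function $\eta h$. The classes

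$$
\mathcal H_k:=\{h\in\mathcal H:\sup_nR_n(T,P_h)\le k\}
$$

cover $\mathcal H$. Take $J$ points of $\mathcal H_k$ with mutual distances in $(\epsilon,4\epsilon]$. Let $n$ be the least integer with $kr_n\le\eta\epsilon/4$, so that $n=O(\epsilon^{-1-\rho})$. By Markov's inequality, the point nearest to $T_n$ is the true one with probability at least $1/2$. The relative entropies between the $P_h$ are $O(\epsilon)$. Fano's inequality gives $\log J=O(n\epsilon+1)=O(\epsilon^{-\rho})$. □

### 5.3 The hypotheses

The first three examples are classification problems in which both (I) and (II) fail.

*The rate must be subexponential.* Let $P_j$ have uniform marginal and regression function $\mathrm{sign}(x-a_j)/2$, where $a_0=1/2$ and $a_j=1/2+1/(j+2)$ for $j\ge1$. A countable model never satisfies (II), since every prior has an atom, at which a constant estimator is exact.

Suppose that $T$ is consistent at each $P_j$. Let $W$ be the average of $(1-T_n)/2$ over $[a_0,a_j]$. Then $E_{P_j^n}W\to1$ and $\Delta_{P_0}(T_n)\ge(a_j-a_0)W/2$. By [MM07, Lemma 2.1],

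$$
E_{P_0^n}W\ge e^{-2nH(P_j,P_0)-1}\big(E_{P_j^n}W-1/2\big).
$$

Since $H(P_j,P_0)\to0$, the expected excess risk at $P_0$ is at least $e^{-o(n)}$. So (I) fails for every $r_n\to0$ that violates $\log(1/r_n)=o(n)$. The same barrier appears in [HM26].

*The model must be analytic.* Let $\mathcal B$ be a Bernstein subset of the space $\mathcal F$ in the proof of Theorem 5.8. This means that both $\mathcal B$ and its complement meet every uncountable compact subset. As $\mathcal F$ has no isolated points, every dense $G_\delta$ contains such a compact set. So (I) fails on $\mathcal B$ for $c=c_\theta$. All compact subsets of $\mathcal B$ are countable, so (II) fails too.

*The model must be dominated.* Let $X=(J,U_1,U_2,\dots)$ have independent components, with $P(J=k)=2^{-k}$. Each $U_k$ is uniform either on $[0,1]$, in which case we set $s_k=1$, or on a finite subset, in which case $s_k=-1$. Let $Y=s_J$.

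A compact submodel is dominated, so all atoms of all its $U_k$ lie in one countable set $A$. The rule that predicts $-1$ exactly when $U_J\in A$ makes no errors on that submodel. So (II) fails.

Now choose the $s_k$ by fair coins, and let the $k$th finite set consist of $16^k$ independent uniform points. Take $n=2^k$ and a test point with $J=k$. With probability at least $1/4$, no training point has $J=k$. Independently, when $s_k=-1$, the $n+1$ values of $U_k$ are distinct with probability at least $1/2$, and they are then i.i.d. uniform. So every estimator has average conditional error at least $1/16$ on $\{J=k\}$. By the reverse Fatou lemma, some $P$ has expected excess risk at least $1/(17n)$ infinitely often. Thus (I) fails for $r_n=n^{-2}$.

*Priors do not suffice for all functionals.* This example is a variant of the problem in [Cov73]. Take Bernoulli observations with mean $\vartheta\in[0,1]$. Let $\psi(\vartheta)=1/k$ if $\vartheta$ is rational with least denominator $k$, and let $\psi(\vartheta)=0$ otherwise. Closed subsets of $[0,1]$ are refutable, since they are defined by countably many inequalities $(\vartheta-a)(b-\vartheta)\le0$.

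Every prior is carried by the rationals together with countably many compact sets of irrationals. By Theorem 2.1, every subexponential rate is therefore attainable almost everywhere. But no rate $r_n\to0$ is attainable everywhere. Otherwise, by Theorem 4.2 and Baire's theorem, $\psi$ would be a uniform limit of the polynomials $E_\vartheta T_n$ on some interval, although it is discontinuous at every rational. Here the category argument proves a lower bound that no single prior can witness.
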